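# Minimax Rates for Linear Independent Component Analysis with Unknown Irregular Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Independent Component Analysis (ICA) estimates, from $N$ observations of a $d$-dimensional mixture, the directions that extract its independent sources. For smooth sources the optimal error is of order $\sqrt{d/N}$, while a source with an atom can be recovered exactly. We determine the optimal error between these two extremes when the source distributions are unknown. We construct a single estimator whose error, for every non-Gaussian source with a finite fourth moment, is bounded by an explicit functional of the concentration and the power spectrum of that source. Up to logarithmic factors, this bound is minimax optimal for bounded densities with any monotone summable spectral profile, and for singular sources of any dimension $\delta\in(0,1)$. For densities with squared $L_2$-modulus of continuity $h^\alpha$ the rate is
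$$\max\big\{(d/N)^{1/\alpha},\ (d/N^2)^{1/(1+2\alpha)},\ \sqrt d\,N^{-3/(2+2\alpha)}\big\},$$
and for singular sources it is $(d/N^2)^{1/\delta}$. In particular, for $\alpha<2$, ignorance of the density is free when $N\lesssim d^{1+\alpha}$ and has a polynomial price beyond that point.

## 1 Introduction

In linear ICA one observes an invertible mixture of independent sources and tries to undo the mixing. Comon (1994) showed that the mixing matrix is identifiable when at most one source is Gaussian. Identifiability needs no regularity of the sources, but the attainable accuracy depends on it strongly.

Jha, Besserve and Buchholz (2026) exhibit this dependence for the contrast $W_2^2(\cdot,\Gamma)$, the squared Wasserstein distance to the standard Gaussian $\Gamma$. Their local maximizer is $\sqrt N$-consistent for a smooth source with finite Fisher information. For a source with an atom they prove that the contrast has a kink, and they sketch exact recovery. This leaves two basic questions about distribution-free ICA. What is the best possible accuracy for the sources in between? And can a method that does not know the source distribution match one that does?

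**Related work.** In regular models the second question has a positive answer. This is the adaptivity theory of Stone (1975) and Bickel (1982), developed for ICA by Amari and Cardoso (1997) and Chen and Bickel (2006). Auddy and Yuan (2023) obtained the minimax rate $\sqrt{d/N}$ under a kurtosis condition. Laplante, Ambroise and Humbert (2026) proved consistency of the global Wasserstein estimator. Faster convergence for discrete sources goes back to Gamboa and Gassiat (1997).

For a known irregular density, rates are governed by the Hellinger modulus (Ibragimov and Has'minskii 1981; Birgé 1983). The closest work on unknown irregular densities concerns location and regression under shape constraints. Compton and Valiant (2025) show that the Hellinger rate is attainable for mixtures of symmetric log-concave densities, but not for all symmetric unimodal ones. Wang and Gao (2026) treat symmetric densities with monotone hazard rate, and Compton and Schramm (2026) treat linear regression. We impose no shape constraint or symmetry, and we allow singular laws.

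Several ingredients are borrowed. Our contrast counts close pairs, like the index of Friedman and Tukey (1974), and we optimize it by a Newton step of FastICA type (Hyvärinen 1999). The initialization uses characteristic functions, as in Eriksson and Koivunen (2003). The quadratic loss of information at low signal-to-noise ratio has analogues in time-delay estimation (Knapp and Carter 1976) and shift estimation (Dalalyan, Golubev and Tsybakov 2006). Our transition at $\alpha=1/2$ occurs at the same smoothness, $1/4$, as the transition for quadratic functionals (Bickel and Ritov 1988).

**Our contribution.** Theorem 1 gives one estimator with an explicit error bound for every source, in every dimension up to $N/\log^7N$. Theorems 2 and 3 give matching lower bounds for bounded densities and for singular sources. Corollary 1 collects the resulting phase diagram. Proposition 1 shows that the gap to the classical Hellinger rate is caused by ignorance of the density. To our knowledge, these rates are new even for $d=2$.

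## 2 The Framework

We observe $N$ independent copies of $\mathbf X=\mathbf x_0+\mathbf A\mathbf Z\in\mathbb R^d$, where $d\ge2$. The offset $\mathbf x_0$ and the invertible matrix $\mathbf A$ are unknown and unrestricted. The sources $Z_k\sim\mu_k$ are independent, with unknown laws in
$$\mathcal P=\{\mu:\ \mathbb EZ=0,\ \mathbb EZ^2=1,\ \mathbb EZ^4\le K,\ W_2(\mu,\Gamma)\ge\kappa\}.$$
Throughout, $L=\lceil\log N\rceil$, we assume $N\ge dL^7$, and $N$ exceeds a constant $N_0$. All constants, including $N_0$ and those hidden in $\lesssim$, depend only on $K$, $\kappa$ and the parameters of the class under discussion.

An estimator outputs at most $d$ vectors $\mathbf b$. If $\mathbf u=\mathbf A^\top\mathbf b$, then $\mathbf b^\top\mathbf X$ is an affine function of $Z_\ell+\sum_{k\ne\ell}(u_k/u_\ell)Z_k$. The *interference* of $\mathbf b$ with source $\ell$ is
$$|\mathbf u-u_\ell\mathbf e_\ell|\,/\,|u_\ell| .$$
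We write $\operatorname{err}_\ell$ for its minimum over the output vectors.

**The information at scale $h$.** Let $Z,Z'\sim\mu$ be independent, with characteristic function $\varphi$. Define
$$q(h)=\sup_x\mu[x,x+h],\qquad p(h)=\mathbb P(|Z-Z'|\le h),\qquad \mathcal E(h)=h^3\int_{|\omega|\le1/h}\omega^2|\varphi(\omega)|^2\,d\omega .$$
The energy $\mathcal E(h)$ measures how much structure $\mu$ has at resolution $h$. Set
$$Q_N(h)=\min\Big\{\frac{N\mathcal E(h)}{q(h)},\ \frac{N^2\mathcal E(h)^2}{p(h)}\Big\}.$$
The first term is available when $\mu$ is known. The second is what pairs of nearby observations supply when $\mu$ cannot be learned at that resolution. Finally, let
$$\rho_\mu(N,d)=\sup\Big\{t\in(0,1]:\ \max_{h}\,(t/h)^2\,Q_N(h)<d\Big\},$$
where $h$ ranges over the dyadic numbers $2^{-j}\in[t,1]$ and $\sup\emptyset=0$. We will often use that $Q_{\lambda N}\ge\lambda Q_N$ for $\lambda\ge1$.

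**Theorem 1 (Accuracy for every source).** *Algorithm 1 depends only on $K$ and $\kappa$. For all $\mathbf x_0$, $\mathbf A$ and $\mu_1,\dots,\mu_d\in\mathcal P$, with probability at least $1-C/L$,*
$$\operatorname{err}_\ell\le\max\big\{\rho_{\mu_\ell}(N/L^6,d),\ 2^{-L^2}\big\}\qquad\text{for all }\ell .$$
*If $\mu_\ell$ is a fixed law with an atom, then $\mathbb P(\operatorname{err}_\ell=0)\to1$ as $N\to\infty$, uniformly in $d$, $\mathbf x_0$, $\mathbf A$ and the other sources.*

*Proof Sketch.* Suppose the current interference is $t\ll h$. A kernel with nonnegative Fourier transform supported on frequencies $O(1/h)$ gives a pair contrast that is nearly quadratic on this range, whatever the source. One Newton step on fresh data leaves an error of order $h\sqrt{d/Q_N(h)}$. The data reveal at which scales this is much smaller than $t$, so the error can be halved until no such scale remains. The full proof is in Appendices A and B.

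## 3 Optimality of the Rate

All lower bounds hold already in the submodel
$$X_1=Z_1-\boldsymbol\sigma^\top(Z_2,\dots,Z_d),\qquad X_k=Z_k\quad(k\ge2),\tag{1}$$
with an unknown offset and scale for $Z_1$ in Theorem 3. They hold for any known laws $\mu_2,\dots,\mu_d\in\mathcal P$.

**Bounded densities.** A *profile* is a sequence $1=\theta_0\ge\theta_1\ge\dots\ge0$ with $\sum_j\theta_j\le\Theta$. Let $\mathcal P_\theta$ consist of the laws in $\mathcal P$ that have a density bounded by $M$ and satisfy $\mathcal E(2^{-j})\ge m2^{-j}\theta_j^2$ for all $j$. Put
$$I_j(N)=N\theta_j^2\min\{1,\,N2^{-j}\theta_j^2\},\qquad r_\theta(N,d)=\min_{j:\ I_j(N)\ge d}2^{-j}\sqrt{d/I_j(N)} .$$

**Theorem 2 (Minimax rate for bounded densities).**

*(a) With probability at least $1-C/L$, Algorithm 1 has $\operatorname{err}_\ell\le r_\theta(N/L^7,d)$ for every $\ell$ with $\mu_\ell\in\mathcal P_\theta$.*

*(b) Let $K,M$ be large enough and $\kappa,m$ small enough, depending only on $\Theta$. For every estimator there are $\mu_1\in\mathcal P_\theta$ and $\mathbf A$ for which $\operatorname{err}_1\ge c\,r_\theta(NL^3,d)$ with probability at least $4/5$.*

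*Proof Sketch.* For (b) we draw the density as a series of localized oscillations with random signs. The Fisher information about $\boldsymbol\sigma$ is then governed by the posterior mean of the density. Passing to the posterior mean multiplies the energy at level $j$ by at most a constant times $\min\{1,N2^{-j}\theta_j^2\}$. Levels finer than the target error are handled by a separate entropy bound.

**Singular sources.** For $0<\delta<1$, let $\mathcal S_\delta$ consist of the laws in $\mathcal P$ with $q(h)\le Mh^\delta$ and $\mathcal E(h)\ge mh^\delta$ for all $h\le1$. For suitable constants, any standardized Ahlfors-regular measure of dimension $\delta$ belongs to this class (see Appendix C.3).

**Theorem 3 (Minimax rate for singular sources).**

*(a) With probability at least $1-C/L$, Algorithm 1 has $\operatorname{err}_\ell\le C(dL^{12}/N^2)^{1/\delta}$ for every $\ell$ with $\mu_\ell\in\mathcal S_\delta$.*

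*(b) Let $K,M$ be large enough and $\kappa,m$ small enough, depending only on $\delta$. For every estimator there are $\mu_1\in\mathcal S_\delta$, $\mathbf x_0$ and $\mathbf A$ for which $\operatorname{err}_1\ge c(d/N^2)^{1/\delta}$ with probability at least $4/5$.*

**The phase diagram.** For $0<\alpha\le2$, write $\mathcal P_\alpha$ for the class with $\theta_j=2^{-j\alpha/2}$. For suitable constants it contains any bounded density in $\mathcal P$ with $\|f-f(\cdot+h)\|_2^2\asymp h^\alpha$. The value $\alpha=2$ imposes no roughness at all.

**Corollary 1.** *Up to powers of $\log N$, the minimax errors are as follows, and Algorithm 1 attains all of them at once.*

| Source class | Range | Minimax error |
|---|---|---|
| $\mathcal P_\alpha$, $0<\alpha\le 2$ | $N\le d^{1+\alpha}$ | $(d/N)^{1/\alpha}$ |
| $\mathcal P_\alpha$, $1/2\le\alpha\le2$ | $N\ge d^{1+\alpha}$ | $\sqrt d\,N^{-3/(2+2\alpha)}$ |
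| $\mathcal P_\alpha$, $0<\alpha\le1/2$ | $N\ge d^{1+\alpha}$ | $(d/N^2)^{1/(1+2\alpha)}$ |
| $\mathcal S_\delta$, $0<\delta<1$ | all $N$ | $(d/N^2)^{1/\delta}$ |

For fixed $d$ the exponent of $1/N$ increases continuously. It equals $1/2$ for smooth densities and $1$ at $\alpha=1/2$. It tends to $2$ at the border between densities and singular laws, and to infinity as $\delta\to0$, where the exact recovery of Theorem 1 takes over.

**The price of not knowing the source.** Knowing the density changes the answer.

**Proposition 1.** *Let $0<\alpha<2$, with constants as in Theorem 2(b). In the submodel (1) with a known law $\mu_1\in\mathcal P_\alpha$, an error $O((dL^4/N)^{1/\alpha})$ is attainable with probability $1-C/L$. For some such laws, an error of order $(d/N)^{1/\alpha}$ is unavoidable.*

Up to logarithms, adaptation is therefore free exactly when $N\lesssim d^{1+\alpha}$. In fixed dimension it fails for every $\alpha<2$. Yet a blind estimator still improves polynomially on $N^{-1/2}$ for every such $\alpha$.

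## 4 The Algorithm

Fix a smooth even function $\chi$ with $\mathbf 1_{[-2,2]}\le\chi\le\mathbf 1_{[-4,4]}$, and let $k(x)=\int\chi(\omega)\cos(\omega x)\,d\omega$. Put $\eta=L^2\sqrt{d/N}$ and $n=\lfloor N/L^4\rfloor$. The constants $\gamma,C_0,C_1,R,\Lambda$ are chosen in the proofs.

For a characteristic function $\Phi$ on $\mathbb R^d$ and a unit vector $\mathbf b$, define the dependence and the non-Gaussianity of the projection on $\mathbf b$ by
$$\Delta_\Phi(\mathbf b)=\sup_{\substack{\mathbf v\perp\mathbf b,\ |\mathbf v|=1\\ |s|,|r|\le1/2}}|\Phi(s\mathbf b+r\mathbf v)-\Phi(s\mathbf b)\Phi(r\mathbf v)|,\qquad G_\Phi(\mathbf b)=\sup_{|s|\le1/2}|\Phi(s\mathbf b)-e^{-s^2/2}| .$$

Given a block of $n$ whitened observations $\widetilde{\mathbf X}^i$, a unit vector $\mathbf b$ and a scale $h$, let $y_i=\mathbf b^\top\widetilde{\mathbf X}^i$. With averages taken over pairs $i\ne i'$, set
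$$\widehat S=-\operatorname{avg}\,k''\Big(\frac{y_i-y_{i'}}h\Big),\qquad \widehat{\mathbf T}=-\frac h2\operatorname{avg}\,(\widetilde{\mathbf X}^i-\widetilde{\mathbf X}^{i'})\,k'\Big(\frac{y_i-y_{i'}}h\Big).$$
Let $\widehat p$ be the fraction of pairs with $|y_i-y_{i'}|\le h$. Let $\widehat q$ be the largest fraction of the $y_i$ in an interval of length $h$. At error level $t$, the block *proposes* $\mathbf b-\widehat{\mathbf T}/\widehat S$ if
$$\widehat S>0\quad\text{and}\quad\Big(\frac th\Big)^2\min\Big\{\frac{n\widehat S}{\widehat q},\ \frac{n^2\widehat S^2}{\widehat p+n^{-2}}\Big\}\ge\Lambda d .\tag{2}$$
Otherwise it abstains.

> **Algorithm 1: Multiscale ICA**
>
> **Phase 1: Initialization.** Center and whiten all data using the mean and covariance of the first half. Let $\widehat\Phi$ be the empirical characteristic function of that half after whitening. From an $\eta$-net of the sphere, keep the vectors with $\Delta_{\widehat\Phi}\le C_0\eta$ and $G_{\widehat\Phi}\ge\gamma/2$. Select a maximal subfamily with $|\mathbf b^\top\mathbf b'|\le1/2$ for distinct members, retaining at most $d$.
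>
> **Phase 2: Refinement.** Split the second half into $L^2$ rounds of $100L$ blocks of size $n$. For each selected $\mathbf b$, set $t=t_0:=C_1\eta$ and go through the rounds:
> 1. Compute the proposals of all blocks of the round at all dyadic $h\in[Rt,1]$.
> 2. Look for a proposal within angle $t/4$ of the proposals of more than half of the blocks at the same scale.
> 3. If one exists, replace $\mathbf b$ by its normalization and halve $t$. Otherwise stop.
>
> **Phase 3: Rounding.** If all rounds succeeded, replace $\mathbf b$ by a vector within angle $2t$ of it that maximizes the largest number of observations sharing one projected value. Return the vectors in the original coordinates.

Angles are angles between lines.

**Computational Complexity.** Phase 2, which produces all the fast rates, takes time polynomial in $N$ and $d$. Phase 1 is an exhaustive search. It can be replaced by any method that supplies directions with interference at most $t_0$. Phase 3 is also exhaustive and is needed only for exact recovery.

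## 5 Conclusion

Between the $\sqrt N$ regime and exact recovery, the minimax accuracy of ICA is set by the energy of the source at fine scales, discounted at the scales where that energy cannot be learned. A single estimator attains this accuracy without knowing the sources.

The upper and lower bounds differ by logarithmic factors, and the initialization is not efficient in high dimension. Optimality is over classes defined by the power spectrum, so additional structure can permit faster rates. For example, the uniform density lies in $\mathcal P_1$, but its two isolated jumps can be exploited by methods built for that shape. Non-monotone profiles are covered by Theorem 1 without a matching lower bound.

---

# Appendix

## A Preliminaries and Initialization

For every unit vector $\mathbf v$ we have $\mathbb E(\mathbf v^\top\mathbf Z)^4\le\max\{K,3\}$. We use this without further comment.

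### A.1 Concentration functions

The following facts are classical.

**Lemma 1.** *Let $\mu$ be any law, $h>0$ and $\lambda\ge1$.*

1. *$q(\lambda h)\le2\lambda q(h)$ and $q(h)^2\le p(h)\le2q(h)$.*
2. *$p(h)\asymp\sup_s\mathbb P(|Z-Z'-s|\le h)\asymp\int_{-1}^1|\varphi(\omega/h)|^2d\omega$. Hence $p(\lambda h)\lesssim\lambda p(h)$, and $\sup_s\mathbb E|g((Z-Z'-s)/h)|\lesssim p(h)$ for each fixed Schwartz function $g$.*
3. *If $F\in L^2$ has Fourier transform supported in $[-4/h,4/h]$, then $\int|F|^2d\mu\lesssim h^{-1}q(h)\int|F|^2dx$.*
4. *If $\mu$ is standardized and $h\le1$, then $\mathcal E(h)\gtrsim h^3$.*

*Proof.* Item 1 is immediate.

For item 2, note that $Z-Z'$ has characteristic function $|\varphi|^2\ge0$. Majorizing $\mathbf 1_{[-1,1]}$ by a multiple of the Fejér kernel bounds the supremum by the integral. Minorizing it by $(1-|x|)_+$, whose Fourier transform is nonnegative and bounded below on $[-1,1]$, bounds the integral by $p(h)$. The consequences follow by covering the line with intervals of length $h$.

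For item 3, write $F=F*g_h$, where $g_h=h^{-1}g(\cdot/h)$ and $g$ is a Schwartz function with $\hat g=1$ on $[-4,4]$. Then $|F|^2\le\|g\|_1\,|F|^2*|g_h|$ and $\sup_x\int|g_h(z-x)|\,\mu(dz)\lesssim q(h)/h$.

Item 4 follows from $|\varphi(\omega)|\ge1-\omega^2/2$. ∎

### A.2 A quantitative Darmois–Skitovich bound

Let $\Phi$ be the characteristic function of $\mathbf Z$.

**Lemma 2.** *There are $c,\gamma>0$ such that for every unit vector $\mathbf b$ and every $k$,*
$$\Delta_\Phi(\mathbf b)\ge c\,|b_k|\sqrt{1-b_k^2},\qquad G_\Phi(\mathbf e_k)\ge\gamma,\qquad G_\Phi(\mathbf b)\lesssim\|\mathbf b\|_\infty .$$

*Proof.* The standardized laws with a given bound on the fourth moment form a $W_2$-compact set. On this set, the characteristic function and its first two derivatives depend continuously on the law, locally uniformly. A characteristic function that equals $e^{-s^2/2}$ near $0$ is Gaussian. Compactness therefore gives $\gamma$. The third bound follows from Lindeberg's estimate $G_\Phi(\mathbf b)\lesssim\sum_k|b_k|^3$.

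For the first bound we may assume $0<b_k<1$. Write $\mathbf b=\cos\vartheta\,\mathbf e_k+\sin\vartheta\,\mathbf w$ with a unit vector $\mathbf w\perp\mathbf e_k$, and take $\mathbf v=-\sin\vartheta\,\mathbf e_k+\cos\vartheta\,\mathbf w$. Let $\psi_1,\psi_2$ be the logarithms of the characteristic functions of $Z_k$ and $\mathbf w^\top\mathbf Z$. All characteristic functions below are within $1/4$ of $1$. By independence,
$$\log\frac{\Phi(s\mathbf b+r\mathbf v)}{\Phi(s\mathbf b)\Phi(r\mathbf v)}=\cos\vartheta\sin\vartheta\int_0^s\!\!\int_0^r\big[\psi_2''(s'\sin\vartheta+r'\cos\vartheta)-\psi_1''(s'\cos\vartheta-r'\sin\vartheta)\big]\,dr'\,ds' .$$
The supremum over $|s|,|r|\le1/2$ of the modulus of the double integral is continuous in the two laws and in $\vartheta\in[0,\pi/2]$.

If this supremum vanished, then $\psi_1''(x)=\psi_2''(y)$ for all $(x,y)$ near the origin. Then $\psi_1''\equiv-1$ near $0$, and $Z_k$ would be Gaussian. By compactness the supremum is bounded below. ∎

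### A.3 Phase 1

Let $\widehat{\mathbf m}$ and $\widehat{\boldsymbol\Sigma}$ be the empirical mean and covariance of the sources in the first half. The whitened data are an orthogonal image of $\widehat{\boldsymbol\Sigma}^{-1/2}(\mathbf Z-\widehat{\mathbf m})$. The analysis is invariant under orthogonal maps, so we take this map to be the identity. A vector $\mathbf b$ in whitened coordinates then corresponds to $\mathbf u=\widehat{\boldsymbol\Sigma}^{-1/2}\mathbf b$.

**Lemma 3.** *For suitable $C_0,C_1$, with probability at least $1-C/L$, we have $\|\widehat{\boldsymbol\Sigma}-\mathbf I\|\le\eta$, and Phase 1 returns one vector per source, each with interference at most $t_0$.*

*Proof.* For independent centered symmetric $d\times d$ matrices $\mathbf S_i$, Tropp (2016, Theorem I) gives
$$\mathbb E\Big\|\sum_i\mathbf S_i\Big\|\lesssim\Big(\log(2d)\,\Big\|\sum_i\mathbb E\mathbf S_i^2\Big\|\Big)^{1/2}+\log(2d)\,\big(\mathbb E\max_i\|\mathbf S_i\|^2\big)^{1/2}.$$
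Here $\|\mathbb E|\mathbf Z|^2\mathbf Z\mathbf Z^\top\|\le d+K$ and $\mathbb E\max_i|\mathbf Z^i|^4\le2d^2+2NKd$. Also $\mathbb E|\widehat{\mathbf m}|^2\lesssim d/N$. Hence $\mathbb E\|\widehat{\boldsymbol\Sigma}-\mathbf I\|\lesssim L\sqrt{d/N}$.

By symmetrization and contraction, the empirical characteristic function of $\mathbf Z$ has expected uniform error $O(\sqrt{d/N})$ on the ball of radius $2$. By Markov's inequality, this error, $|\widehat{\mathbf m}|$ and $\|\widehat{\boldsymbol\Sigma}-\mathbf I\|$ are all at most $\eta$ with probability $1-C/L$. Since $\Phi$ is $1$-Lipschitz, we then have $|\widehat\Phi-\Phi|\lesssim\eta$ on the unit ball. Note that $\eta\le L^{-3/2}$ is small.

A net point within $\eta$ of $\mathbf e_k$ has $\Delta_\Phi\lesssim\eta$ and $G_\Phi\ge\gamma-O(\eta)$. It is therefore kept if $C_0$ is large. Conversely, by Lemma 2, a vector that is kept has $\|\mathbf b\|_\infty\gtrsim\gamma$ and $|b_k|\sqrt{1-b_k^2}\lesssim\eta$ for all $k$. It is therefore within $O(\eta)$ of some $\pm\mathbf e_k$. The maximal subfamily contains exactly one vector for each $k$. ∎

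## B Proof of the Upper Bounds

We condition on the event of Lemma 3 and on all earlier rounds. Fix a source $\ell$, a unit vector $\mathbf b$ with interference at most $t\le t_0$, and a scale $h\in[Rt,1]$, where $R\ge4$. Changing the sign of $Z_\ell$ if necessary, we have
$$\mathbf u=u_\ell\mathbf e_\ell+\mathbf w,\qquad u_\ell\in[1/2,2],\qquad\mathbf w\perp\mathbf e_\ell,\qquad|\mathbf w|\le2t .$$
The functions $\varphi,q,p,\mathcal E$ refer to $\mu_\ell$, and $q,p$ are evaluated at $h$. Implied constants do not depend on $R$ or $\Lambda$.

Let $\mathbf T$ be the statistic $\widehat{\mathbf T}$ with $\mathbf Z^i-\mathbf Z^{i'}$ in place of $\widetilde{\mathbf X}^i-\widetilde{\mathbf X}^{i'}$. In source coordinates a proposal is
$$\mathbf u^+=\mathbf u-\widehat{\boldsymbol\Sigma}^{-1}\mathbf T/\widehat S .\tag{3}$$
A subscript $\perp$ denotes the component orthogonal to $\mathbf e_\ell$. Define
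$$a=\int\omega^2\chi(\omega)\,|\varphi(u_\ell\omega/h)|^2\,d\omega,\qquad V=\frac{qa}n+\frac p{n^2}.$$
A change of variables and Lemma 1 give
$$\mathcal E(h)/8\le a\lesssim p .\tag{4}$$

### B.1 Moments of the pair statistics

**Lemma 4.** *We have*
$$a\big(1-O(t^2/h^2)\big)\le\mathbb E\widehat S\le a,\qquad|\mathbb E\mathbf T_\perp-a\mathbf w|\lesssim a\,t^3/h^2,$$
$$\operatorname{Var}\widehat S\lesssim V,\qquad\mathbb E|\mathbf T_\perp-\mathbb E\mathbf T_\perp|^2\lesssim h^2dV,\qquad\mathbb E|T_\ell|\lesssim h^2p .$$

*Proof.* Let $\mathbf D=\mathbf Z-\mathbf Z'$, $W=\mathbf w^\top\mathbf D$ and $Y=u_\ell D_\ell+W$.

**Step 1: Means.** The variable $D_\ell$ is symmetric, has characteristic function $|\varphi|^2$, and is independent of $\mathbf D_\perp$. Hence
$$\mathbb E\widehat S=\int\omega^2\chi(\omega)|\varphi(u_\ell\omega/h)|^2\,\mathbb E\cos(\omega W/h)\,d\omega .$$
The first claim follows because $|\omega|\le4$ on the support of $\chi$. Similarly,
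$$-\mathbb E\,k'\Big(\frac{u_\ell D_\ell+s}h\Big)=\int\omega\chi(\omega)|\varphi(u_\ell\omega/h)|^2\sin(\omega s/h)\,d\omega=\frac{as}h+O\Big(\frac{a|s|^3}{h^3}\Big).\tag{5}$$
Put $s=W$, multiply by $\frac h2\mathbf D_\perp$ and take expectations. We have $\mathbb E[\mathbf D_\perp W]=2\mathbf w$, and $\mathbb E|\mathbf v^\top\mathbf D||W|^3\lesssim t^3$ for every unit vector $\mathbf v$. This gives the second claim.

**Step 2: Variances.** A U-statistic with symmetric kernel $H$ has variance at most a constant times
$$n^{-1}\,\mathbb E\big|\mathbb E[H\mid\mathbf Z]\big|^2+n^{-2}\,\mathbb E|H|^2 .$$
Conditionally on $\mathbf D_\perp$, Lemma 1(2) bounds the expectations of $k'(Y/h)^2$ and $k''(Y/h)^2$ by $O(p)$. Since $\mathbb E|\mathbf D_\perp|^2\le2d$, this gives the terms in $p/n^2$.

For the other terms, let $F(x)=\mathbb E\,k'((x-u_\ell Z_\ell')/h)$. Its Fourier transform is supported in $[-4/h,4/h]$, and Plancherel's identity gives
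$$\int|F|^2dx=2\pi h\int\omega^2\chi(\omega)^2|\varphi(u_\ell\omega/h)|^2\,d\omega\le2\pi ha .$$
By Lemma 1(3),
$$\sup_s\mathbb E\,F(u_\ell Z_\ell+s)^2\lesssim qa .\tag{6}$$
The same holds with $k''$ in place of $k'$. Conditioning additionally on $\mathbf Z'_\perp$ and using Jensen's inequality gives the terms in $qa/n$.

**Step 3: The remaining coordinate.** Since $D_\ell=(Y-W)/u_\ell$, Lemma 1(2) applied to $xk'(x)$ and $k'(x)$ gives $\mathbb E|T_\ell|\lesssim h(h+t)p$. ∎

### B.2 The proposal of one block

Call a block *good at scale $h$* if, for a sufficiently large constant $C$,
$$|\widehat S-\mathbb E\widehat S|\le C\sqrt V,\qquad|\mathbf T_\perp-\mathbb E\mathbf T_\perp|\le Ch\sqrt{dV},\qquad|T_\ell|\le Ch^2p,$$
$$q/C\le\widehat q\le C(q+L/n),\qquad p/C-n^{-2}\le\widehat p\le Cp .$$

**Lemma 5.** *A block is good with probability at least $0.9$. For large enough constants $R$ and $\Lambda$, a good block has two properties.*

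1. *If it makes a proposal, the proposal has interference at most $t/20$.*
2. *It does make a proposal if $(t/h)^2Q_n(h)\ge C'Ld$, for a constant $C'$.*

*Proof.* **Step 1: Probability.** The first three conditions follow from Lemma 4 and Markov's inequality.

The functions $q$ and $p$ of $\mathbf u^\top\mathbf Z$ at scale $h$ are comparable to those of $Z_\ell$. For the upper bounds, condition on $\mathbf Z_\perp$. For the lower bounds, note that $|\mathbf w^\top\mathbf Z|\le h$ and $|W|\le h$ each have probability at least $1/2$, and apply Lemma 1.

The upper bound on $\widehat q$ follows from Chernoff's inequality for the $n$ intervals $[y_i,y_i+h]$. The lower bound is trivial when $nq$ is bounded, since $\widehat q\ge1/n$, and otherwise follows from Chebyshev's inequality.

The upper bound on $\widehat p$ is Markov's inequality. The lower bound is trivial when $n^2p$ is bounded. Otherwise it follows from
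$$\operatorname{Var}\widehat p\lesssim pq/n+p/n^2\lesssim p^{3/2}/n+p/n^2 .$$

**Step 2: Accuracy of a proposal.** On a good block, condition (2) implies
$$\frac{q\widehat S}n+\frac p{n^2}\le\beta^2\widehat S^2,\qquad\text{where }\beta^2\asymp\frac{t^2}{\Lambda dh^2}.$$
If $\widehat S\ge a$, then $V\le\beta^2\widehat S^2$, and so $\widehat S\le a+C\beta\widehat S$. Thus $\widehat S\le2a$ in every case, provided $\Lambda$ is large. It follows that $V\lesssim\beta^2a^2$ and $q\lesssim n\beta^2a$.

Write $\epsilon=R^{-2}+\Lambda^{-1/2}$. Lemma 4 now gives
$$\widehat S=a(1+O(\epsilon)),\qquad\mathbf T_\perp=a\mathbf w+O(\epsilon at).$$
Since $p\le 2q$ and $nt_0^2\lesssim d$, it also gives
$$|T_\ell|\lesssim h^2q\lesssim\frac{a\,nt^2}{\Lambda d}\lesssim\frac{a\,t}{\Lambda t_0}.$$
Insert these bounds in (3), using $\|\widehat{\boldsymbol\Sigma}^{-1}-\mathbf I\|\lesssim\eta\lesssim t_0$. We obtain
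$$|\mathbf u^+_\perp|\lesssim(\epsilon+\eta)t,\qquad u^+_\ell=u_\ell+O(\epsilon+\eta).$$
This proves the first property.

**Step 3: Existence of a proposal.** By (4), $V/a^2\lesssim1/Q_n(h)$, so $\widehat S\ge a/2$. Also by (4), $n^2a\gtrsim n^2a^2/p\gtrsim Q_n(h)$, which is large. Therefore
$$\frac{n\widehat S}{\widehat q}\gtrsim\min\Big\{\frac{na}q,\frac{n^2a}L\Big\}\gtrsim\frac{Q_n(h)}L,\qquad\frac{n^2\widehat S^2}{\widehat p+n^{-2}}\gtrsim\min\Big\{\frac{n^2a^2}p,(n^2a)^2\Big\}\gtrsim Q_n(h).$$
Condition (2) follows. ∎

### B.3 Proof of Theorem 1

**Step 1: The rounds.** Each round uses fresh blocks. By Hoeffding's inequality, more than half of them are good at a given scale, except with probability $N^{-3}$. There are $O(dL^4)$ combinations of source, round and scale, so we may assume that this holds for all of them.

An accepted proposal is within angle $t/4$ of a proposal of a good block. Whitening distorts angles by a factor $1+O(\eta)$. By Lemma 5(1), the new interference is at most $t/2$. By induction, $t$ remains an upper bound on the interference.

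Suppose that $Rt>\rho_{\mu_\ell}(N/L^6,d)$. Then some dyadic $h\in[Rt,1]$ has $(Rt/h)^2Q_{N/L^6}(h)\ge d$, and hence
$$(t/h)^2Q_n(h)\gtrsim L^2d/R^2\ge C'Ld .$$
By Lemma 5, all good blocks make a proposal at this scale, and these proposals are within angle $t/4$ of each other. So the round succeeds.

Phase 2 can therefore stop early only when $t\le\rho_{\mu_\ell}(N/L^6,d)$. Otherwise it ends with $t=2^{-L^2}t_0$, and Phase 3 leaves an interference of at most $4t\le2^{-L^2}$. This proves the error bound.

**Step 2: Atoms.** Suppose $\mu_\ell$ has atoms, the largest of mass $\pi_0$. By Wiener's theorem, $\frac1{2T}\int_{-T}^T|\varphi|^2$ converges to the sum of the squared atom masses. Together with Lemma 1(4), this gives $\inf_{h\le1}\mathcal E(h)>0$. Since $N/L^6\ge dL$, we get $\rho_{\mu_\ell}(N/L^6,d)=0$ for large $N$. So all rounds succeed, and the true direction is a candidate in Phase 3.

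The true direction has a level set of probability $\pi_0$. Any other candidate extracts $Z_\ell+W$, where $W=\boldsymbol\sigma^\top\mathbf Z_\perp$ and $0<|\boldsymbol\sigma|\le4t$. The fourth-moment bound and the Paley–Zygmund inequality show that every atom of $W$ has mass at most $1-c$. Hence, for every $x$,
$$\mathbb P(Z_\ell+W=x)\le\mathbb P(|W|>\sqrt t)+(1-c)\,q(2\sqrt t)=(1-c)\pi_0+o(1).$$
Affine hyperplanes have VC dimension $O(d)$ and $d/N\to0$, so their empirical masses converge uniformly. Phase 3 therefore selects the true direction with probability tending to one. ∎

### B.4 Proof of Theorems 2(a) and 3(a), and of Corollary 1

For $\mu\in\mathcal P_\theta$ we have $q(h)\le Mh$ and $p(h)\le2Mh$. Thus $Q_{N/L^6}(2^{-j})\ge4I_j(N/L^7)$ for large $N$.

Let $j$ attain the minimum $r=r_\theta(N/L^7,d)$, and let $t\in[r,1]$. If $2^{-j}\ge t$, then $(t/h)^2Q_{N/L^6}(h)\ge d$ at $h=2^{-j}$. If $2^{-j}<t$, the same inequality holds at the dyadic $h\in[t,2t)$, because $I_j$ is non-increasing in $j$. Hence $\rho_\mu(N/L^6,d)\le r$. Also $r\ge d/N^2\ge2^{-L^2}$. This proves Theorem 2(a).

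For $\mu\in\mathcal S_\delta$ we have $Q_N(h)\gtrsim\min\{N,N^2h^\delta\}$. Choosing the dyadic $h\in[t,2t)$ proves Theorem 3(a).

For $\theta_j=2^{-j\alpha/2}$, the rate $r_\theta(N,d)$ is comparable to the minimum of
$$\max\big\{\sqrt{d/N}\,h^{1-\alpha/2},\ \sqrt d\,N^{-1}h^{1/2-\alpha}\big\}\quad\text{over}\quad h_*\le h\le 1,$$
where $h_*=\max\{(d/N)^{1/\alpha},(d/N^2)^{1/(1+2\alpha)}\}$. The two terms cross at $h_1=N^{-1/(1+\alpha)}$, and $h_*\ge h_1$ exactly when $N\le d^{1+\alpha}$.

In that case, and also whenever $\alpha\le1/2$, the minimum is attained at $h_*$ and equals $h_*$. Otherwise it is attained at $h_1$ and equals $\sqrt d\,N^{-3/(2+2\alpha)}$. Together with the lower bounds below, this proves Corollary 1. ∎

## C Proof of the Lower Bounds

### C.1 Reduction to mutual information

In the submodel (1), write the observations as $(y_i,\mathbf x_i)$ with $y_i=z_i-\boldsymbol\sigma^\top\mathbf x_i$. The vectors $\mathbf x_i\in\mathbb R^{d'}$, $d'=d-1$, are centered, have identity covariance, and are independent of the $z_i$. We draw $\boldsymbol\sigma\sim\mathcal N(0,t^2\mathbf I/d')$ and, independently, a random law for the $z_i$.

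**Lemma 6.** *Suppose the random law has variance bounded by a constant and $I(\boldsymbol\sigma;\mathrm{data})\le d'$. Then every estimator has $\operatorname{err}_1\ge ct$ with probability at least $4/5$.*

*Proof.* The interference of $\mathbf b$ with source 1 equals $|(b_2,\dots,b_d)/b_1-\boldsymbol\sigma|$ divided by the standard deviation of the source. So an estimator supplies at most $d\le2^{d'}$ guesses for $\boldsymbol\sigma$.

If the guesses were independent of $\boldsymbol\sigma$, one of them would be within $c't$ of it with probability at most $(2c'\sqrt e)^{d'}\le e^{-10d'}$, for small $c'$. By Fano's inequality, the actual probability is at most $(d'+\log2)/(10d')\le1/5$. ∎

Averaging over the prior then yields a single law and a single $\boldsymbol\sigma$ with the same failure probability.

### C.2 Proof of Theorem 2(b)

**Step 1: A random density.** Convolve the Student $t_7$ density with a Schwartz probability density whose Fourier transform has compact support, and standardize the result. Call it $f_0$. Then $f_0\asymp(1+|x|)^{-8}$, the first two derivatives of $\log f_0$ are bounded, and $\hat f_0$ vanishes for $|\omega|\ge\omega_0$, for some $\omega_0$.

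Let $\psi$ be a real even Schwartz function with $\hat\psi$ supported in $\{1/2\le|\omega|\le1\}$ and $\hat\psi\ge1$ on $[5/8,7/8]$. Put $\psi_{jk}(x)=\psi(2^jx-8\pi k)$ for $1\le k\le2^j$. Uniformly in $j$,
$$\sum_k\big(|\psi_{jk}|+2^{-j}|\psi_{jk}'|\big)\lesssim f_0 .\tag{7}$$
With independent uniform signs $\xi_{jk}$, define
$$f=f_0+\sum_{j:\ 2^{j-1}\ge\omega_0}P_j,\qquad P_j=\varepsilon\theta_j\sum_k\xi_{jk}\psi_{jk}.$$
The constant $\varepsilon=\varepsilon(\Theta)$ is chosen so small that $\sum_j|P_j|\le f_0/4$ for all signs.

All moments of each $P_j$ vanish. So $f$ is a standardized, bounded density with bounded fourth moment. Its characteristic function vanishes at $\omega_0$, so $W_2(f,\Gamma)\ge e^{-\omega_0^2/2}/\omega_0$.

The functions $f_0$ and $P_j$ have essentially disjoint Fourier supports. The sum $\sum_k\xi_{jk}e^{-8\pi ik\omega}$ has period $1/4$, so Parseval's identity on $[5/8,7/8]$ gives $\|P_j\|_2^2\gtrsim\theta_j^2$. Hence $\mathcal E(2^{-j})\gtrsim2^{-j}\theta_j^2$. The finitely many omitted levels are covered by Lemma 1(4). Thus $f\in\mathcal P_\theta$ for every choice of signs.

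**Step 2: Splitting the scales.** Write $f=(f^{\rm c}+f^{\rm f})/2$, where
$$f^{\rm c}=f_0+2\sum_{2^{-j}\ge t}P_j,\qquad f^{\rm f}=f_0+2\sum_{2^{-j}<t}P_j .$$
Both are densities between $f_0/2$ and $3f_0/2$. Reveal which of the two generated each $z_i$. Given these labels, the $\mathbf x_i$ and $\boldsymbol\sigma$, the two groups of responses are independent. Therefore
$$I(\boldsymbol\sigma;\mathrm{data})\le I^{\rm c}+I^{\rm f},$$
where each term is the conditional mutual information for one group.

**Step 3: Posterior means.** Within either group, let $\bar\xi_{jk}$ be the posterior mean of $\xi_{jk}$ given any fixed subset of the $z_i$. Revealing the other signs can only increase $\mathbb E\bar\xi_{jk}^2$. Let $p_\pm$ then be the two possible joint densities of these $z_i$. We have
$$\mathbb E\bar\xi_{jk}^2\le\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\lesssim N\theta_j^2\int\frac{\psi_{jk}^2}{f_0}\lesssim N2^{-j}\theta_j^2 ,$$
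where the integrals involving $p_\pm$ are averaged over the other signs. Also $\bar\xi_{jk}^2\le1$.

By Cauchy–Schwarz and (7), $\int(\sum_kc_k\psi_{jk})^2/f_0\lesssim2^{-j}\sum_kc_k^2$ for any coefficients $c_k$. The same holds for the derivatives, with an extra factor $4^j$. So the posterior mean $\bar P_j$ of $P_j$ satisfies
$$\mathbb E\int\frac{\bar P_j^2}{f_0}\lesssim\frac{I_j(N)}N,\qquad\mathbb E\int\frac{(\bar P_j')^2}{f_0}\lesssim\frac{4^jI_j(N)}N .\tag{8}$$

**Step 4: The coarse group.** Let $P(\mathbf z)$ be the joint density of the $z_i$ in this group, averaged over the signs. The likelihood of $\boldsymbol\sigma$ is $P$ evaluated at the points $y_i+\boldsymbol\sigma^\top\mathbf x_i$.

We apply the Gaussian logarithmic Sobolev inequality to the posterior of $\boldsymbol\sigma$, as in Aras et al. (2019). It gives
$$I^{\rm c}\le\frac{t^2}{2d'}\,\mathbb E\Big|\sum_i\mathbf x_i\,\partial_i\log P(\mathbf z)\Big|^2=\frac{t^2}2\sum_i\mathbb E\big(\partial_i\log P(\mathbf z)\big)^2 .$$
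The conditional density of $z_i$ given the other samples is the posterior mean $\bar f_i$ of $f^{\rm c}$ given those samples. So the $i$-th summand equals $\mathbb E\int(\bar f_i')^2/\bar f_i$. Since $\bar f_i\ge f_0/2$, Minkowski's inequality and (8) give
$$I^{\rm c}\lesssim Nt^2+\Big(\sum_{2^{-j}\ge t}t2^j\sqrt{I_j(N)}\Big)^2 .$$

**Step 5: The fine group.** Now let $P$ be the averaged joint density of the fine group. Mutual information is at most the average divergence to any fixed law. We take the law under which the $y_i$ are i.i.d. with density $f_0$. Then
$$I^{\rm f}\le\mathrm{KL}\big(P\,\|\,f_0^{\otimes}\big)+\sum_i\mathbb E\log\frac{f_0(z_i)}{f_0(z_i-\boldsymbol\sigma^\top\mathbf x_i)} .$$
The last sum is $O(Nt^2)$, because $(\log f_0)''$ is bounded and $\mathbb E\mathbf x_i=0$.

By the chain rule, the first term is $\sum_i\mathbb E\,\mathrm{KL}(\bar f_{<i}\|f_0)$, where $\bar f_{<i}$ is the posterior mean of $f^{\rm f}$ given the preceding samples. Bounding KL by $\chi^2$ and using (8) and Minkowski's inequality,
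$$I^{\rm f}\lesssim Nt^2+\Big(\sum_{2^{-j}<t}\sqrt{I_j(N)}\Big)^2 .$$

**Step 6: Conclusion.** We have shown that
$$I(\boldsymbol\sigma;\mathrm{data})\lesssim Nt^2+\Big(\sum_j\min\{1,t2^j\}\sqrt{I_j(N)}\Big)^2 .\tag{9}$$
Take $t=r_\theta(NL^3,d)/2$. Then for every $j$,
$$\min\{1,t2^j\}^2\,I_j(N)\le d/L^3 .$$
The case $j=0$ gives $Nt^2\le d/L^3$. There are $O(L)$ levels with $2^j\le N^3$. The remaining levels contribute $O(N^{-1/2})$ to the sum, since $I_j(N)\le N^22^{-j}$. So (9) is $O(d/L)$, and Lemma 6 applies. ∎

### C.3 Proof of Theorem 3(b)

**Step 1: A random Cantor measure.** Let $\lambda=2^{-1/\delta}<1/2$. Attach to every node $v$ of the infinite binary tree an independent variable $U_v$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has finite Fisher information $J$. Given the $U_v$, the source is
$$z=\sum_{j\ge1}\lambda^j\,(s_j+\varepsilon U_{s_1\dots s_j}),$$
where the $s_j$ are independent uniform signs.

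If two paths first differ at depth $j$, their values differ by at least
$$2\lambda^j\Big(1-\varepsilon-\frac{(1+\varepsilon)\lambda}{1-\lambda}\Big)\gtrsim\lambda^j$$
for small $\varepsilon$, and by at most $O(\lambda^j)$. So for every realization the law has bounded support and variance of order one, and $q(h)\asymp p(h)\asymp h^\delta$. These properties persist after standardization. Bounded support gives the constants $K$ and $\kappa$.

By Lemma 1(2), $\int_{|\omega|\le T}|\varphi|^2\asymp T^{1-\delta}$ for $T\ge1$. Since $\delta<1$, a constant fraction of this integral comes from $cT\le|\omega|\le T$, for a small $c$ and $T\ge1/c$. With Lemma 1(4), this gives $\mathcal E(h)\gtrsim h^\delta$. So the standardized law lies in $\mathcal S_\delta$.

**Step 2: The information.** Reveal the paths of all $N$ samples. Let $v_i$ be the first node on path $i$ that lies on no other path, and let $j_i$ be its depth. Then $\mathbb P(j_i=j)\le N2^{1-j}$.

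Reveal also all $U_v$ except $U_{v_1},\dots,U_{v_N}$. The data reduce to
$$\varepsilon\lambda^{j_i}U_{v_i}-\boldsymbol\sigma^\top\mathbf x_i,\qquad i=1,\dots,N,$$
and these variables are conditionally independent given $\boldsymbol\sigma$.

Let $W$ be a Gaussian variable of variance $\tau^2$ that is independent of $U$. De Bruijn's identity and the Fisher information inequality of Stam (1959) give $I(W;W+U)\le\frac12\log(1+\tau^2J)$. Apply this to each observation, and use Jensen's inequality in $|\mathbf x_i|^2$. Since $2^{-j}=\lambda^{j\delta}$,
$$I(\boldsymbol\sigma;\mathrm{data})\lesssim N^2\sum_{j\ge1}\lambda^{j\delta}\log\big(1+Ct^2\lambda^{-2j}\big)\lesssim N^2t^\delta .$$
Lemma 6 applies with $t=c(d/N^2)^{1/\delta}$. ∎

### C.4 Proof of Proposition 1

For the lower bound, reveal all signs in Appendix C.2. Then (8) and (9) hold with $N\theta_j^2$ in place of $I_j(N)$. For $\alpha<2$ and $t\le1$, the right side of (9) is $O(Nt^\alpha)$. Lemma 6 applies with $t=c(d/N)^{1/\alpha}$.

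For the upper bound, start from the vectors of Phase 1, rescaled so that $b_1=1$. For the vector that belongs to source 1, the projections are $z_i+\mathbf w^\top\mathbf x_i$ with $|\mathbf w|\le t$. Since $\mu_1$ is known, so are $a$ and $F(x)=\mathbb E\,k'((x-Z_1')/h)$. Let each block propose to subtract from $(b_2,\dots,b_d)$ the vector
$$-\frac h{an}\sum_i\mathbf x_i\,F(z_i+\mathbf w^\top\mathbf x_i).$$
By (5), its mean is $\mathbf w+O(t^3/h^2)$. By (6), its total variance is $O(h^2dq/(na))$.

Take $h$ dyadic in $[Rt,2Rt)$. Then $a/q\gtrsim h^\alpha$, so the proposal has error at most $t/20$ with probability $0.9$ whenever $nt^\alpha\ge Cd$. The majority rule of Phase 2 therefore halves the error until $t\lesssim(d/n)^{1/\alpha}$. ∎
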